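# The Quadratic Bottleneck in Uniform Off-the-Grid Support Recovery: an Almost Linear Construction and a Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Poon, Keriven and Peyré showed that about $s^2$ random measurements let the BLASSO identify the support of a given measure with $s$ separated spikes of arbitrary signs. We ask how far this count can be lowered when one operator must serve all positions and all signs.

Our main result is a construction with $s^{1+o(1)}$ measurements. Its domain is a cylinder of length $N$, with $\log N=s^{o(1)}$, and with a growing number $d-1=s^{o(1)}$ of short directions. The vanishing derivative pre-certificate is nondegenerate for every separated signed measure whose spikes are interior and avoid finitely many hyperplanes. The number of measurements is at most twice the number of unknowns. The features are designed for this purpose, and we do not quantify their noise tolerance.

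We also prove a lower bound of order $s^2$ for all normalized features that distinguish distant spikes. It applies when the domain contains $s^2$ points that are far from each other and from the boundary, relative to the speed at which regularization displaces the spikes. Both results apply to domains made of $N\ge s^2$ disjoint pieces with at most one spike in each: balls of suitable dimension allow an almost linear count, while points and tori require a quadratic one.

## 1. Introduction

### 1.1 Uniform Support Recovery of Sparse Measures

Let $\varphi:\mathcal X\to\mathbb R^m$ be a smooth feature map on a compact domain of dimension $d$, and write $\Phi\mu=\int\varphi\,d\mu$. A complex measurement counts as two real ones. Given $y=\Phi\mu_0+w$, with $\mu_0=\sum_i a_i\delta_{x_i}$ and noise $w$, the BLASSO (De Castro and Gamboa, 2012) solves
$$\min_{\mu\in\mathcal M(\mathcal X)}\ \tfrac12\|\Phi\mu-y\|^2+\lambda|\mu|(\mathcal X).$$
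It is *support stable* at $\mu_0$ if, for $\lambda$ and $\|w\|/\lambda$ small enough, its solution has exactly as many spikes as $\mu_0$, and these converge to the true ones as $\lambda\to0$.

Poon, Keriven and Peyré (2018, Theorem 8) prove support stability from a number of random features that is linear in the sparsity $s$ for random signs, and quadratic for arbitrary signs, up to logarithms. They refer to the second count as a quadratic bottleneck. A sketching operator is usually chosen once and then reused, so we study this bottleneck for *uniform* guarantees, in which the measure may depend on the operator.

### 1.2 Previous Works

Duval and Peyré (2015) showed that support stability is governed by the vanishing derivative pre-certificate. Tang et al. (2013) treated random Fourier samples with random signs. For one fixed measure with arbitrary signs, Poon, Keriven and Peyré (2019) lowered $s^2$ to $s^{3/2}$. For positive measures in dimension one, Duval (2020) obtained a uniform guarantee from $2s$ Laplace measurements, by an argument that relies on positivity. We know of no earlier uniform guarantee for signed measures with $o(s^2)$ measurements on a domain that has at least $s^2$ separated locations.

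On a grid, the corresponding conditions are those of Fuchs (2004) and Tropp (2004). Coherence arguments establish them uniformly with about $s^2$ measurements. Rauhut (2008) proved superlinear lower bounds for uniform greedy recovery from random Fourier samples. Chen et al. (2026) proved a quadratic lower bound for uniform variable selection with Gaussian designs and adversarial noise. Such bounds do not transfer to the BLASSO, whose certificate satisfies additional derivative constraints.

Our construction borrows threshold secret sharing (Shamir, 1979), list-recoverable codes (Guruswami and Indyk, 2001), and the idea of passing overflow between levels of a hash table (Broder and Karlin, 1990). Our lower bound uses the standard optimality conditions of $\ell^0$-penalized least squares (see Blumensath and Davies, 2008), and ends with the tensor power rank argument of Welch (1974) and Alon (2009).

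### 1.3 Contributions

Our first contribution (Theorem 2) shows that the derivative constraints can remove the bottleneck. On a long cylinder with enough short directions, $s^{1+o(1)}$ designed features give support stability for all signs and all separated interior positions outside finitely many hyperplanes. On a union of disjoint balls, with at most one spike per ball, no interior position has to be excluded (Corollary 5). The tangent spaces of the feature map are used to switch off groups of measurements that too many spikes share.

Our second contribution (Theorem 4) limits this phenomenon. For normalized features that distinguish distant spikes, order $s^2$ measurements are necessary if the domain is large and thick compared with the displacement of the spikes along the regularization path. For the Gaussian example of Poon et al. (2018), in fixed dimension and on a large ball, the quadratic count gives a uniform guarantee. Within this class of features, it is then optimal up to a factor $\log s$ (Proposition 6).

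## 2. Dual Certificates

The domain $\mathcal X$ is a finite disjoint union of pieces. Each piece is a convex body of $\mathbb R^d$ or a flat $d$-dimensional torus. The case $d=0$ is a grid. Within a piece, distances come from a norm $\|\cdot\|_{\rm sep}$, which is Euclidean in all our constructions. Different pieces are at infinite distance. On a torus or a single point we set $\operatorname{dist}(x,\partial\mathcal X)=\infty$.

We write $K(x,x')=\langle\varphi(x),\varphi(x')\rangle$, and $\nabla\varphi(x)$ for the $m\times d$ Jacobian. The letter $C$ denotes absolute constants, $C_d$ denotes constants depending only on $d$, and $[N]=\{1,\dots,N\}$.

### 2.1 Vanishing Derivatives and Exact Support Recovery

Take interior points $x_i$ and signs $\sigma_i=\operatorname{sign}(a_i)$. Let $\Gamma$ be the matrix with column blocks $[\varphi(x_i),\nabla\varphi(x_i)]$. When $\Gamma$ is injective, let $p_V$ be the vector of least norm such that
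$$\langle p_V,\varphi(x_i)\rangle=\sigma_i,\qquad \nabla\varphi(x_i)^\top p_V=0\qquad\text{for all }i. \tag{1}$$
The pre-certificate is $\eta_V=\langle p_V,\varphi(\cdot)\rangle$. It is *nondegenerate* if $|\eta_V|<1$ outside $\{x_i\}$ and $\sigma_i\nabla^2\eta_V(x_i)\prec0$ for all $i$.

Injectivity of $\Gamma$ and nondegeneracy imply support stability. Conversely, suppose that $\Gamma$ is injective and that the noiseless solutions form a $\mathscr C^1$ path starting at $\mu_0$, with a constant number of spikes. Then $\|\eta_V\|_\infty\le1$. See Duval and Peyré (2015), and Poon et al. (2019) for support stability in higher dimension. Our statements concern $\eta_V$ itself, and these facts serve only to interpret them.

### 2.2 Drift of the Spikes

Since $p_V$ lies in the range of $\Gamma$, it has a unique expansion
$$p_V=\sum_i\big(\alpha_i\varphi(x_i)+\nabla\varphi(x_i)\beta_i\big). \tag{2}$$
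Along a path $\mu_\lambda$ as above, $\Phi(\mu_0-\mu_\lambda)/\lambda$ tends to $p_V$. The initial velocity of the $i$th spike is therefore $-\beta_i/a_i$.

## 3. Main Contributions

### 3.1 Certifying feature maps

**Definition 1.** Let $\varphi$ be $\mathscr C^1$, let $s\ge2$, and let $\Delta,\varepsilon>0$.

- The map is *$(s,\Delta)$-certifying* if $\Gamma$ is injective and $\|\eta_V\|_\infty\le1$ for all signs and all families of at most $s$ interior points at mutual distance at least $\Delta$. Its *drift* is the supremum of $\|\beta_i\|_{\rm sep}$ over these configurations.
- The map is *$(\varepsilon,\Delta)$-resolving* if $\varepsilon\le K(x,x)\le1$ for all $x$, and $|K(x,x')|\le K(x,x)-\varepsilon$ whenever $\operatorname{dist}(x,x')\ge\Delta$.

The second condition is much weaker than incoherence, since it allows distant atoms to have correlation $0.99$.

### 3.2 Main results

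For integers $s,N\ge2$ and $T\ge1$, and a large absolute constant $C$, put
$$d_*(s,N,T)=s^{2/T}(C\log N)^{3T+1}.$$
The choice $T=\big\lceil\sqrt{\log s/\log(C\log N)}\,\big\rceil$ gives
$$\log d_*\le5\sqrt{\log s\cdot\log(C\log N)}+4\log(C\log N).$$
Thus $d_*=s^{o(1)}$ whenever $\log N=s^{o(1)}$.

**Theorem 2.** *Let $d\ge d_*(s,N,T)$ and $\mathcal X=[0,N]\times\mathbb B^{d-1}$, where $\mathbb B^{d-1}$ is the closed unit ball. There is a $\mathscr C^\infty$, $(\frac12,5)$-resolving map $\varphi:\mathcal X\to\mathbb R^m$ with*
$$m\le s(d+1+d_*)$$
*that has the following property. Take at most $s$ interior points $x_i=(t_i,z_i)$ at mutual distance at least $5$, with $t_i\notin\mathbb Z$, and take any signs. Then $\Gamma$ is injective and $\eta_V$ is nondegenerate. Moreover, $|\eta_V(t,z)|\le\frac12$ whenever $\min_i|t-t_i|\ge2$.*

**Remark 3.** Injectivity of $\Gamma$ for $s$ spikes requires $m\ge s(d+1)$. The count in Theorem 2 is within a factor $2$ of this bound, and within a factor $1+o(1)$ when $d/d_*\to\infty$. As in Duval and Peyré (2015), the resulting stability holds for sufficiently small noise. The construction is badly conditioned, and we give no lower bound on the admissible noise level. On the excluded hyperplanes, the features do not depend on $z$.

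For the lower bound, let $\mathcal N(\ell)$ be the largest number of points of $\mathcal X$ that are at mutual distance at least $2(\Delta+\ell)$ and at distance at least $\ell$ from $\partial\mathcal X$.

**Theorem 4.** *Let $\varphi:\mathcal X\to\mathbb R^m$ be $(\varepsilon,\Delta)$-resolving and $(s,\Delta)$-certifying, with drift at most $\kappa\in(0,\infty)$. Put $n=\mathcal N(6\kappa\varepsilon^{-1}\log s)$. Then*
$$m\ge\frac{\varepsilon^2}{196}\min(s^2,n).$$
*If $n\ge s^2$, then also*
$$m\ge\Big(\frac{\varepsilon^2s^2}{576}-1\Big)\frac{\log n}{4\log s}.$$

No randomness or translation invariance is assumed in Theorem 4, and $\eta_V$ need not stay any fixed amount below $1$.

### 3.3 Sketch of proof

**The construction.** Give each location a unit vector as a signature. A block of measurements built from signatures of coherence $\nu$ can serve about $1/\nu$ spikes, and it has dimension about $\nu^{-2}\log N$. Using a single block produces the quadratic count. We use many small blocks, arranged in a tree, and ensure that each one carries only a small load.

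*Step I: closing crowded blocks.* The dual variable of a block is a vector-valued polynomial $Q$ of degree at most $r$. The block contributes to $\eta_V$ through $Q(0)$. The vanishing derivative condition at location $j$ imposes $Q(j)=0$. Thus $r$ spikes leave $Q(0)$ free, while $r+1$ spikes force it to vanish. This is Shamir's threshold scheme, carried out by the tangent spaces.

*Step II: routing through the norm.* Deeper blocks have smaller capacity, but they are much cheaper in the norm of $p$. Each spike is therefore served mainly by its deepest open blocks. A hashing argument shows that an open block contains only $O(s^{1/T})$ spikes whose child blocks are all closed. Signatures of moderate coherence then suffice (Appendix B).

*Step III: passing to a continuum.* We perturb this discrete system to make it injective, and join consecutive locations by thin pieces of spheres (Appendix C).

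**The lower bound.** The coefficients $\beta_i$ in (2) prevent a direct reduction to a grid. We approximate one atom $\varphi(x_0)$ by a sparse combination of distant atoms, and we optimize their positions. The residual is then almost orthogonal to their tangent spaces, so the $\beta_i$ have little effect. A slowly varying repulsion keeps the atoms separated and away from the boundary. Validity of $\eta_V$ bounds the mass of the approximation, which forces most residual correlations to be $O(1/s)$. A rank argument concludes (Appendix D).

### 3.4 Examples

**Disjoint families of atoms.** Let $\mathcal X$ consist of $N$ copies of a piece $P$, and let $\Delta>\operatorname{diam}P$. Separation then means that each copy holds at most one spike. Let $m(P)$ be the least $m$ for which there is a $(\frac12,\Delta)$-resolving, $(s,\Delta)$-certifying map with finite drift.

**Corollary 5.** *Let $N\ge s^2$. If $P$ is a point or a torus of any dimension, then $m(P)\ge s^2/784$. If $P$ is a ball of dimension $d\ge d_*(s,6N,T)$, then*
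$$s(d+1)\le m(P)\le2s(d+1),$$
*and the upper bound is achieved with nondegenerate pre-certificates.*

*Proof.* For points and tori, $\mathcal N(\ell)\ge N$ for every $\ell$, so Theorem 4 applies. For balls, apply Theorem 2 with length $6N$. Restrict $\varphi$ to one small closed ball in the interior of every sixth cell $[l-1,l]\times\mathbb B^{d-1}$, and rescale these balls. This preserves $p_V$ and nondegeneracy. The matrix $\Gamma$ is injective on a compact set of configurations, so the drift is finite. The lower bound follows from injectivity. ∎

The grid case is included for comparison. It shows that the gain in Theorem 2 comes from the freedom of the spikes to move.

**Continuous Fourier: the Gaussian kernel.** Let $\mathcal X$ be the Euclidean ball of radius $R\ge1$. Consider the weighted features $e^{\mathrm i\omega^\top x}/f(\omega)$ of Poon et al. (2018, Section 3.4), with unit bandwidth. Here $\omega$ has density $f^2$ with respect to the standard Gaussian law, and $f(\omega)^2\ge(1+\|\omega\|)^6/C_d$. Rescale the sampled map so that $\|\varphi(x)\|=1$.

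**Proposition 6.** *Let $\Delta=C_d\sqrt{\log s}$, with $C_d$ large enough, and let $\rho\in(0,1)$.*

1. *With at least $C_d\,s^2\log(Rs/\rho)$ frequencies, the following holds with probability at least $1-\rho$. The map is $(\frac12,\Delta)$-resolving and $(s,\Delta)$-certifying, its drift is at most $1$, and all these pre-certificates are nondegenerate.*
2. *Let $R\ge s^3$, with $s$ large enough in terms of $d$. Every $(\frac12,\Delta)$-resolving, $(s,\Delta)$-certifying map on $\mathcal X$ with drift at most $R^{1/4}$ has $m\ge s^2\log R/(C\log s)$.*

The proof is in Appendix E.

## 4. Conclusion

Uniform support stability of the BLASSO does not in general require a quadratic number of measurements. With $s^{o(1)}$ short parameter directions and suitably designed features, a constant multiple of the number of unknowns is enough. For resolving features with moderate drift on large, thick domains, the quadratic count is necessary.

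We do not know whether the bottleneck can be broken in fixed dimension or with well-conditioned features. We also do not know whether the exceptional hyperplanes can be removed on a convex domain.

## Appendix A. Two standard random constructions

**Lemma 7.** *Let $N\ge2$, $\nu\in(0,1)$ and $n=\lceil4\nu^{-2}\log N\rceil$. There are unit vectors $u_1,\dots,u_N\in\mathbb R^n$ with $|\langle u_i,u_j\rangle|\le\nu$ for $i\ne j$.*

*Proof.* Take independent uniform vectors in $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, the failure probability is at most $N(N-1)e^{-n\nu^2/2}<1$. ∎

**Lemma 8.** *Let $c,N\ge2$ be integers and $D=\lfloor2\log_2N\rfloor+1$. There are maps $h_1,\dots,h_D:[N]\to[2c]$ with the following property. For any sets $F_1,\dots,F_D\subset[2c]$ of size at most $c$, fewer than $4c$ indices $j$ satisfy $h_k(j)\in F_k$ for every $k$.*

*Proof.* Choose all values independently and uniformly. For given sets and $4c$ given indices, the probability that all these indices satisfy the condition is at most $2^{-4cD}$. There are at most $2^{2cD}N^{4c}$ choices. The failure probability is therefore at most $(N^22^{-D})^{2c}<1$. ∎

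## Appendix B. A discrete system with tangent constraints

**Proposition 9.** *Let $s,N\ge2$ and $T\ge1$. There are unit vectors $f_j\in\mathbb R^{m_0}$ and matrices $B_j\in\mathbb R^{m_0\times d_0}$, for $j\in[N]$, with*
$$\max(d_0,m_0/s)\le s^{2/T}(C\log N)^{3T+1},\qquad |\langle f_i,f_j\rangle|\le\tfrac1{120}\quad(i\ne j),$$
*that have the following property. For every nonempty $S\subset[N]$ with $|S|\le s$ and every $b\in\mathbb R^S$, the system*
$$\langle f_i,p\rangle=b_i,\qquad B_i^\top p=0\qquad(i\in S) \tag{3}$$
*is solvable. Its solution of least norm satisfies $|\langle f_j,p\rangle|\le\frac14\|b\|_\infty$ for all $j\notin S$.*

*Proof.* Put $c=\lceil s^{1/T}\rceil\ge2$. Take $D\ge3$ and the maps $h_k$ from Lemma 8. Take the vectors $u_j\in\mathbb R^n$ from Lemma 7, with
$$\nu=\frac1{20cD^T}\le\frac1{120}.$$

**The tree.** A node of depth $t\in\{0,\dots,T-1\}$ is a sequence
$$v=((k_1,l_1),\dots,(k_t,l_t))\in([D]\times[2c])^t.$$
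Its children are its extensions by one pair. We write $j\in v$ if $h_{k_q}(j)=l_q$ for all $q\le t$. There are $(2cD)^t$ nodes of depth $t$, and each $j$ belongs to exactly $D^t$ of them. In total, $j$ belongs to at most $D^T$ nodes.

A node of depth $t$ has *capacity* $r_t=c^{T-t}$ and *weight* $\varrho_t>0$, where
$$\varrho_{t+1}^2=s(N+1)^2\varrho_t^2,\qquad\sum_{t<T}D^t\varrho_t^2=1.$$

**The vectors.** An element $p\in\mathbb R^{m_0}$ is a family $(Q_v)_v$ of polynomials in one variable with coefficients in $\mathbb R^n$, where $\deg Q_v\le r_t$ at depth $t$. Its norm is the Euclidean norm of all the coefficients. Define $f_j$ and $B_j$ by
$$\langle f_j,p\rangle=\sum_{v\ni j}\varrho_{\operatorname{depth}(v)}\langle u_j,Q_v(0)\rangle,\qquad B_j^\top p=(Q_v(j))_{v\ni j}.$$
Then $\|f_j\|=1$, and $|\langle f_i,f_j\rangle|\le\nu$ for $i\neq j$. Since $c\le2s^{1/T}$,
$$d_0\le nD^T,\qquad m_0=n\sum_{t<T}(2cD)^t(r_t+1)\le2sn(4D)^T.$$
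Together with $n\le Cc^2D^{2T}\log N$, this gives the stated dimensions.

**Open and closed nodes.** Fix $S$ and put $S_v=\{i\in S:i\in v\}$. Call a node of depth $t$ *open* if $|S_v|\le r_t$, and *closed* otherwise. The root is open, because $r_0\ge s$.

Let $\Pi$ be the orthogonal projection onto $\{p:B_i^\top p=0\text{ for all }i\in S\}$. It acts separately on each node and on each of the $n$ coordinates. At node $v$, it acts as the projection $\Pi_v$ onto the scalar polynomials of degree at most $r_t$ that vanish on $S_v$. Write $\mathbf 1$ for the constant polynomial, and put $g_v=\varrho_t^2\|\Pi_v\mathbf 1\|^2$. Then
$$\langle f_j,\Pi f_i\rangle=\langle u_j,u_i\rangle\sum_{v\ni i,j}g_v. \tag{4}$$

If $v$ is closed, then $\Pi_v=0$ and $g_v=0$. If $v$ is open, then the polynomial $\prod_{i\in S_v}(1-z/i)$ lies in the range of $\Pi_v$. Its constant coefficient is $1$, and its norm is at most $\prod_{i\le N}(1+1/i)=N+1$. Hence
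$$\frac{\varrho_t^2}{(N+1)^2}\le g_v\le\varrho_t^2\qquad\text{for open }v. \tag{5}$$
In particular, $G_i=\sum_{v\ni i}g_v$ is positive.

**The load of a node.** We claim that every node satisfies
$$\sum_{i\in S_v}\frac{g_v}{G_i}\le4c. \tag{6}$$
Each term is at most $1$. The claim is clear for a closed node. It is also clear for an open node of depth $T-1$, which has $|S_v|\le c$.

Let $v$ be open, of depth $t<T-1$. For each $k$, the $2c$ children $(v,(k,l))$ partition $S_v$. Since $|S_v|\le c\,r_{t+1}$, fewer than $c$ of them are closed. Let $F_k$ be the set of the corresponding values of $l$. By Lemma 8, at most $4c-1$ elements of $S_v$ belong only to closed children. They contribute at most $4c-1$ to (6).

Every other $i\in S_v$ belongs to an open child. By (5),
$$G_i\ge\frac{\varrho_{t+1}^2}{(N+1)^2}=s\varrho_t^2\ge s\,g_v.$$
These elements contribute at most $1$ in total, which proves (6).

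**Solving the system.** For $j\in[N]$ and $i\in S$, put $H_{ji}=\langle f_j,\Pi f_i\rangle/G_i$. Then $H_{ii}=1$. By (4) and (6), for every $j\in[N]$,
$$\sum_{i\in S\setminus\{j\}}|H_{ji}|\le\nu\sum_{v\ni j}\sum_{i\in S_v}\frac{g_v}{G_i}\le4c\nu D^T=\frac15. \tag{7}$$
So the equations $\sum_iH_{ji}q_i=b_j$, for $j\in S$, have a solution with $\|q\|_\infty\le\frac54\|b\|_\infty$.

The vector $p=\sum_iq_i\Pi f_i/G_i$ solves (3). It is orthogonal to every solution of the homogeneous system, so it has least norm. For $j\notin S$, (7) gives $|\langle f_j,p\rangle|\le\frac15\|q\|_\infty\le\frac14\|b\|_\infty$. ∎

## Appendix C. Proof of Theorem 2

Apply Proposition 9 with $4s$ and $N+3$ in place of $s$ and $N$. If the constant in $d_*$ is large enough, then $4(d_0+1)\le d_*$ and $m_0\le sd_*$.

### C.1 Making the system injective

Let $Y=\bigoplus_{j\le N+3}Y_j$ be an orthogonal sum of Euclidean spaces. Choose the dimensions to be $4$-periodic in $j$, each at least $d_0+1$, with any four consecutive ones adding up to $d+1$. Let $e_j$ be the first basis vector of $Y_j$, and write $Y_S=\bigoplus_{j\in S}Y_j$.

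For $l\in[N]$, define the *window* $J_l=\{l,l+1,l+2,l+3\}$. From now on, $S$ ranges over the nonempty unions of at most $s$ disjoint windows. Thus $|S|\le4s$ and $\dim Y_S\le s(d+1)$.

Let $A^0:Y\to\mathbb R^{m_0}$ act on $Y_j$ by the matrix $[f_j,B_j,0]$. Let $Z:Y\to\mathbb R^{s(d+1)}$ be a Vandermonde matrix with distinct nodes. For $\iota>0$, put
$$A=\begin{pmatrix}A^0\\ \iota Z\end{pmatrix},\qquad m=m_0+s(d+1).$$
Then $A$ is injective on every $Y_S$. For $\xi\in Y_S$, let $p^\iota$ be the solution of least norm of $(A^\top p)|_{Y_S}=\xi$. The formula $E_S\xi=A^\top p^\iota$ defines a linear map $E_S:Y_S\to Y$.

Suppose that $\xi=\sum_{i\in S}b_ie_i$, and let $p^0$ be the solution of least norm of (3). The vector $(p^0,0)$ is feasible for every $\iota$, so $\|p^\iota\|\le\|p^0\|$. Any limit point of $p^\iota$ as $\iota\to0$ has a first component that solves (3). It must therefore equal $(p^0,0)$.

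There are finitely many sets $S$, and $p^\iota$ is linear in $b$. We can thus fix $\iota>0$ so that
$$\Big|\Big\langle E_S\sum_{i\in S}b_ie_i,\ e_j\Big\rangle\Big|\le\tfrac13\|b\|_\infty\qquad\text{for all }S,\ b\text{ and }j\notin S. \tag{8}$$
We also take $\iota$ small enough that the Gram matrix of the vectors $Ae_j$ is entrywise within $1/100$ of the identity. Now set
$$M=\max\big(1,\ \|A\|,\ s\max_S\|E_S\|\big),\qquad\delta=\frac1{200M}.$$

### C.2 The feature map

Fix a $\mathscr C^\infty$ bijection $\vartheta:[0,1]\to[0,\pi/2]$ with $\vartheta'>0$ on $(0,1)$, all of whose derivatives vanish at both endpoints. Let $O_l$ be an isometry from $\mathbb R^{d-1}$ onto the orthogonal complement of $\{e_{l+1},e_{l+2}\}$ in $Y_{J_l}$.

For $x=(t,z)$ in the $l$th cell $[l-1,l]\times\mathbb B^{d-1}$, put $\theta=\vartheta(t-l+1)$ and
$$\gamma(x)=\cos\theta\,e_{l+1}+\sin\theta\,e_{l+2},\qquad\zeta(x)=\delta\sin^2(2\theta)\,O_lz,$$
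$$\xi(x)=\sqrt{1-\|\zeta(x)\|^2}\,\gamma(x)+\zeta(x),\qquad\varphi(x)=A\xi(x).$$
On the face $t=l$, both adjacent cells give $\xi=e_{l+2}$, and all partial derivatives of positive order vanish. So $\varphi$ is $\mathscr C^\infty$.

On $(l-1,l)\times\mathbb B^{d-1}$, the pair $(\theta,\zeta)$ is a smooth system of coordinates, and it can be recovered smoothly from $\xi$. Thus $\xi$ is an embedding of this set into the unit sphere of $Y_{J_l}$, which has dimension $d$. It follows that $\xi(x)$ and the columns of $\nabla\xi(x)$ form a basis of $Y_{J_l}$, and that these columns span the orthogonal complement of $\xi(x)$ in $Y_{J_l}$.

We have $\|\xi-\gamma\|\le2\delta$, and so $\|\varphi-A\gamma\|\le1/100$. Points at distance at least $5$ have first coordinates more than $4$ apart, so their windows are disjoint. The bound on the Gram matrix now gives $0.9\le K(x,x)\le1.1$ everywhere, and $|K(x,x')|\le0.1$ for such pairs. Hence $\varphi/\sqrt{1.1}$ is $(\frac12,5)$-resolving. Rescaling does not change $\eta_V$, so we continue to work with $\varphi$.

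### C.3 Nondegeneracy

Take spikes $x_i$ as in the theorem. Let $l_i$ be their cells and $\theta_i\in(0,\pi/2)$ their angles, and put $S=\bigcup_iJ_{l_i}$. The basis property and the injectivity of $A$ on $Y_S$ show that $\Gamma$ is injective.

The basis property also shows that (1) is equivalent to $(A^\top p_V)|_{Y_S}=\sum_i\sigma_i\xi(x_i)$. Therefore
$$\eta_V(x)=\langle W,\xi(x)\rangle,\qquad\text{where}\quad W=E_S\sum_i\sigma_i\xi(x_i)\quad\text{and}\quad\|W\|\le M.$$
We distinguish three cases.

**The point $x$ lies in cell $l_i$.** Then
$$\sigma_i\eta_V(x)=\langle\xi(x_i),\xi(x)\rangle=1-\tfrac12\|\xi(x)-\xi(x_i)\|^2.$$
This is less than $1$ for $x\ne x_i$. It is at least $-\delta^2$, because $\langle\gamma(x_i),\gamma(x)\rangle\ge0$. Its Hessian at $x_i$ is $-\nabla\xi(x_i)^\top\nabla\xi(x_i)\prec0$.

**The point $x$ lies in cell $l_i\pm1$.** By symmetry, take the cell $l_i+1$, and let $\theta$ be the angle of $x$. Both indices $l_i+2$ and $l_i+3$ belong to $J_{l_i}$, so
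$$|\langle W,e_{l_i+2}\rangle|\le\sin\theta_i,\qquad|\langle W,e_{l_i+3}\rangle|\le\|\zeta(x_i)\|\le4\delta\cos^2\theta_i.$$
Also $\|\zeta(x)\|\le4\delta\sin^2\theta$, and $\cos\theta\sin\theta_i\le1-\frac12(\sin^2\theta+\cos^2\theta_i)$. Hence
$$|\eta_V(x)|\le\cos\theta\sin\theta_i+4\delta\cos^2\theta_i+4M\delta\sin^2\theta\le1-\tfrac14(\sin^2\theta+\cos^2\theta_i)<1.$$

**The point $x$ lies in a cell $l$ with $|l-l_i|\ge2$ for all $i$.** Let $j\in\{l+1,l+2\}$. If $j\in S$, then $j$ is the first or last index of one of the windows $J_{l_i}$, so $|\langle W,e_j\rangle|\le\delta$. If $j\notin S$, we apply (8) to $\sum_i\sigma_i\gamma(x_i)$ and obtain $|\langle W,e_j\rangle|\le\frac13+2M\delta$. Thus
$$|\eta_V(x)|\le\sqrt2\,\big(\tfrac13+2M\delta\big)+M\delta<\tfrac12.$$
This case includes every point with $\min_i|t-t_i|\ge2$, which completes the proof. ∎

## Appendix D. Proof of Theorem 4

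Put $\tau=2/s$, $L=2\kappa/\varepsilon$ and $\ell=3L\log s$, so that $n=\mathcal N(\ell)$. Let $B(x)$ be the open ball of radius $\Delta+\ell$ around $x$.

**Lemma 10.** *For every $x_0\in\mathcal X$ there is a discrete measure $\mu$, with $|\mu|(\mathcal X)\le\frac32$, whose residual $r=\varphi(x_0)-\Phi\mu$ has the following properties.*

1. *$\varepsilon/2\le\langle r,\varphi(x_0)\rangle\le1$.*
2. *If $x_0\notin B(x)$ and $\operatorname{dist}(x,\partial\mathcal X)\ge\ell$, then $|\langle r,\varphi(x)\rangle|\le3/s+2|\mu|(B(x))$.*

*Proof.* Consider $0\le k\le s$, real coefficients $b_1,\dots,b_k$, and interior points $x_1,\dots,x_k$ such that $x_0,\dots,x_k$ are $\Delta$-separated. We minimize
$$J=\Big\|\varphi(x_0)-\sum_{i=1}^kb_i\varphi(x_i)\Big\|^2+\tau^2k+U,$$
where the repulsion term is
$$U=\sum_{0\le i<j\le k}e^{-(\operatorname{dist}(x_i,x_j)-\Delta)/L}+\sum_{i=1}^ke^{-\operatorname{dist}(x_i,\partial\mathcal X)/L}.$$

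The empty configuration has $J\le1$. For each $k\ge1$, the positions with $\tau^2k+U\le1$ form a compact set, on which the separation and interior constraints hold strictly. On this set the vectors $\varphi(x_1),\dots,\varphi(x_k)$ are independent, so the least squares residual is continuous. A minimizer therefore exists.

Let $\mu=\sum_ib_i\delta_{x_i}$ be a minimizer. Its residual $r$ is orthogonal to $\varphi(x_i)$ for all $i\ge1$. Let $U_i$ be the sum of the terms of $U$ that involve $x_i$.

**Deleting a spike.** Removing $x_i$ increases the squared residual by at most $b_i^2$. By minimality,
$$b_i^2\ge\tau^2+U_i. \tag{9}$$

**Moving a spike.** Replace $x_i$ by $x_i+hu$, where $\|u\|_{\rm sep}=1$. The squared residual changes by $-2hb_i\langle r,\nabla\varphi(x_i)u\rangle+o(h)$, and $U$ increases by at most $U_i(e^{|h|/L}-1)$. Letting $h\to0$ from both sides and using (9), we get
$$|\langle r,\nabla\varphi(x_i)u\rangle|\le\frac{U_i}{2L|b_i|}\le\frac{|b_i|}{2L}. \tag{10}$$

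**Bounding the mass.** If $k\ge1$, take the pre-certificate for the points $x_1,\dots,x_k$ and the signs of the $b_i$. By (1), (2) and (10),
$$1\ge\eta_V(x_0)=\|b\|_1+\langle p_V,r\rangle\ge\Big(1-\frac{\kappa}{2L}\Big)\|b\|_1=\Big(1-\frac\varepsilon4\Big)\|b\|_1.$$
So $\|b\|_1\le1+\varepsilon/2\le3/2$, which also holds when $k=0$. By (9), $k\le\|b\|_1/\tau<s$.

We have $\langle r,\varphi(x_0)\rangle=\|r\|^2\le1$. The resolving property gives
$$\langle r,\varphi(x_0)\rangle\ge K(x_0,x_0)-(1+\varepsilon/2)\big(K(x_0,x_0)-\varepsilon\big)\ge\varepsilon/2.$$
This proves the first claim.

**Exchanging spikes.** Let $x$ be as in the second claim, and put $\bar b=|\mu|(B(x))$. Remove the spikes that lie in $B(x)$, and add a spike of amplitude $t$ at $x$. The new configuration is admissible, because $k<s$. It has at most $s+1$ new terms in $U$, each at most $s^{-3}$, so their sum is at most $\tau^2$. Minimality and the orthogonality of $r$ to the removed atoms give
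$$2t\langle r,\varphi(x)\rangle\le(\bar b+|t|)^2+2\tau^2.$$
Choose $|t|=\bar b+\sqrt2\,\tau$, with the appropriate sign. The right-hand side is then at most $2|t|(2\bar b+\sqrt2\,\tau)$. Since $\sqrt2\,\tau\le3/s$, the second claim follows. ∎

**The rank argument.** We may assume that $n\ge1$. Take points $z_1,\dots,z_n$ that realize $\mathcal N(\ell)$, and let $r_i$ be the residual that Lemma 10 associates with $z_i$. The matrix $H_{ij}=\langle r_i,\varphi(z_j)\rangle$ has rank at most $m$, and its diagonal entries lie in $[\varepsilon/2,1]$.

The balls $B(z_j)$ are disjoint. Hence $|H_{ij}|\le3/s+F_{ij}$, where $F$ is a nonnegative matrix with row sums at most $4$. For an integer $k\ge1$, Minkowski's inequality gives
$$\Big(\frac1{n^2}\sum_{i,j}H_{ij}^{2k}\Big)^{1/(2k)}\le\frac3s+\frac4{n^{1/(2k)}}.$$

The matrix with entries $H_{ij}^k$ has rank at most $\binom{m+k-1}k$ and trace at least $n(\varepsilon/2)^k$. For any real square matrix, the squared trace is at most the rank times the squared Frobenius norm. Therefore
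$$\binom{m+k-1}k^{1/(2k)}\ge\frac\varepsilon{14}\min\big(s,n^{1/(2k)}\big).$$

Taking $k=1$ gives the first bound. If $n\ge s^2$, take $k=\lfloor\log n/(2\log s)\rfloor$, which is at least $\log n/(4\log s)$. Since $\binom{m+k-1}k\le(e(m+k)/k)^k$, we obtain $e(m/k+1)\ge(\varepsilon s/14)^2$. The second bound follows because $196e<576$. ∎

## Appendix E. Proof of Proposition 6

**Upper bound.** With $m'$ frequencies, and before rescaling, the kernel is the function
$$K(t)=\frac1{m'}\sum_{k\le m'}\frac{\cos(\omega_k^\top t)}{f(\omega_k)^2}$$
of $t=x-x'$. Its mean is $\overline K(t)=e^{-\|t\|^2/2}$. All partial derivatives of order at most $4$ of $\cos(\omega^\top t)/f(\omega)^2$ are bounded by $C_d$.

Fix a small $\epsilon_0>0$ depending only on $d$. Apply Hoeffding's inequality on a net of mesh $\epsilon_0/(C_ds)$ in $\{\|t\|\le2R\}$. With probability at least $1-\rho$, all partial derivatives of $K-\overline K$ of order at most $3$ are bounded by $\epsilon_0/s$ on that ball. By the choice of $\Delta$, those of $\overline K$ are bounded by $\epsilon_0/s$ for $\|t\|\ge\Delta/2$.

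On this event, take any separated configuration. For $\overline K$, the diagonal blocks of the Gram matrix are identity matrices. Hence $\|\Gamma^\top\Gamma-\mathrm{Id}\|_{\infty\to\infty}\le2(d+1)\epsilon_0$. So $\Gamma$ is injective, and
$$|\alpha_i-\sigma_i|+\|\beta_i\|\le C_d\epsilon_0.$$

Let $x_i$ be a spike nearest to $x$. All the other spikes are at distance at least $\Delta/2$ from $x$. The value and the Hessian of $\eta_V$ at $x$ are thus within $C_d\epsilon_0$ of those of $\sigma_i\overline K(\cdot-x_i)$.

For $\|t\|\le\frac12$, we have $\nabla^2\overline K(t)\preceq-\frac34e^{-1/8}\mathrm{Id}$ and $\overline K(t)\ge e^{-1/8}$. Elsewhere, $0<\overline K\le e^{-1/8}$. For small $\epsilon_0$, it follows that $\sigma_i\eta_V$ is positive and strongly concave within distance $\frac12$ of $x_i$, and that $|\eta_V|<1$ outside these neighbourhoods. Together with (1), this proves nondegeneracy.

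Dividing $\varphi$ by $\sqrt{K(0)}$ multiplies each $\beta_i$ by $K(0)\le2$. The rescaled map is $(\frac12,\Delta)$-resolving, and its drift is at most $1$.

**Lower bound.** Apply Theorem 4 with $\varepsilon=\frac12$ and $\kappa=R^{1/4}$, so that $\ell=12R^{1/4}\log s$. Placing points along a diameter shows that, for $R\ge s^3$ and $s$ large,
$$\mathcal N(\ell)\ge\frac{R-\ell}{\Delta+\ell}\ge R^{2/3}\ge s^2.$$
The second bound of Theorem 4 gives the claim. ∎
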